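# Counting with Local Averages: The Iteration Complexity of Mean Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean shift with the Epanechnikov kernel, which repeatedly replaces a point by the average of the data within unit distance of it. The method is known to stop after finitely many rounds, but whether it stops after polynomially many has remained open. We show that it does not. For $n$ points in $\mathbb R^d$, the worst-case number of rounds lies between $\lfloor n/12d\rfloor^{d-1}$ and $2(en/d)^d$, and it is $2^{\Theta(n)}$ when the dimension is unrestricted. Deciding whether two data points receive the same cluster is PSPACE-complete. Both constructions rewire the neighborhood of the iterate while holding its degree fixed. We complement them with two dimension-free guarantees based on sliding windows: a polynomial smoothed bound, and a safety theorem for a variant that reaches a mode in $O(n^2)$ rounds.

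## I. Introduction

In mean shift clustering, each data point climbs a kernel density estimate, and points that reach the same mode form a cluster [1], [2], [3]. With the Epanechnikov kernel, a round consists of collecting the data within one bandwidth of the current position and moving to their average. The method is a standard tool in clustering, image segmentation, and tracking [4]. One attraction of this kernel is that the iteration stops exactly, after finitely many rounds [3], [5].

Finite termination leaves the basic question unanswered: *does mean shift stop in polynomially many rounds?* The corresponding question has been resolved for its two closest relatives, with opposite answers. Lloyd's $k$-means method can take exponential time [6]. Blurring mean shift, in which all data points move together, stops within $O(n^4)$ rounds in every dimension [7]. For mean shift itself, we know of no earlier polynomial bound in $n$ and $d$, and no superpolynomial example.

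The difficulty in building a slow example is that all points have the same weight and the same bandwidth. When a single point enters or leaves the neighborhood, it does so at distance about one, and this produces a step of inverse-polynomial length. The density estimate can pay for only polynomially many such steps. A long run therefore needs almost perfect cancellation in almost every round.

Our approach has a parallel in the analysis of local walks on dynamic graphs by Chakraborty, Rege, Monteleoni, and Chen [8]. They study the canonical walk, which moves to a uniformly random member of the current neighborhood. Its behavior becomes tractable when the edges change but the degrees do not, because all rounds then share one normalization. A mean shift round is the expected step of such a walk. Our constructions also hold the degree fixed: if every entering point replaces a departing one, the iterate is an affine function of the neighborhood, and the dynamics can be programmed. This gives a counter, and then a general computer.

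Our positive results use two devices with loose analogues in [8]: certifying progress in every sliding window, and protecting an aggressive rule by a floor of safe moves. The proofs do not rely on the theorems of that paper. Section III states the results and explains the arguments. The appendices discuss earlier work and give the full proofs.

## II. Model and Problem Formulation

This section defines the iteration and the progress condition behind our upper bounds.

### A. Mean shift as a local walk

Let $z_1,\dots,z_n\in\mathbb R^d$ be the data, scaled so that the bandwidth is one. Define the neighborhood of a position and the mean of an index set by
$$B(x)\triangleq\{i:|z_i-x|\le1\},\qquad \bar z(S)\triangleq\frac1{|S|}\sum_{i\in S}z_i .$$
From a start $x_0$ with $B(x_0)\ne\emptyset$, mean shift iterates
$$x_{t+1}=\bar z(B(x_t)).\tag{1}$$
Joining $x_t$ to the members of $B(x_t)$ gives a time-varying graph, and we call $|B(x_t)|$ the *degree* of the iterate.

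The *running time* is the least $t$ with $x_{t+1}=x_t$. Let $T(n,d)$ be its maximum over all data sets and starts. Two data points belong to the same *cluster* if the runs started from them end at the same position.

### B. Why ascent alone does not bound the time

Up to normalization, the density estimate is
$$F(x)\triangleq\sum_{i=1}^n\bigl(1-|z_i-x|^2\bigr)_+\in[0,n].$$
Each round increases $F$ by at least $|x_{t+1}-x_t|^2$ (Lemma 2). This excludes cycles but allows arbitrarily small gains. As in [8], it is enough that useful rounds recur, since the other rounds cannot undo their effect.

**Definition 1 (Sliding-window progress).** A finite nondecreasing sequence in $[0,n]$ makes $(W,\rho,\gamma)$-progress if every $W$ consecutive increments include at least $\rho W$ of size at least $\gamma$.

If such a sequence has $T$ increments, then $\lfloor T/W\rfloor\rho W\gamma\le n$. Hence
$$T\le W+\frac{n}{\rho\gamma}.\tag{2}$$

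### C. Scope and conventions

Our hard runs start at data points, and no data point ever lies at distance exactly one from an iterate. The lower bounds therefore hold under every rule for boundary points. They also survive sufficiently small perturbations of the data, so the repeated points in our constructions can be made distinct.

## III. Rewiring, Counting, and Safety

The lower bounds have two steps. We first identify Boolean systems that mean shift can simulate at fixed degree. We then build a counter and a clocked circuit within this class.

### A. Fixed-degree rewiring: from threshold systems to data

A *threshold system* with $m$ bits in $\mathbb R^D$ consists of a vector $a_0$, nonzero vectors $a_1,\dots,a_m$, and thresholds $b_1,\dots,b_m$. A state $s\in\{0,1\}^m$ has position $u(s)$ and successor $s^+$ given by
$$u(s)\triangleq a_0+\sum_{j=1}^m s_ja_j,\qquad s_j^+\triangleq\mathbf 1\{a_j\cdot u(s)>b_j\}.$$

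**Definition 2 (Admissible states).** A set $\mathcal S$ of states is admissible if:

1. it is closed under $s\mapsto s^+$;
2. $a_j\cdot u(s)\ne b_j$ for all $j$ and all $s\in\mathcal S$;
3. there are numbers $c_0,\dots,c_m$, with $|b_j-c_j|\le4|a_j|^2$ for $j\ge1$, such that
$$\tfrac12|u(s)|^2=c_0+\sum_{j=1}^mc_js_j\qquad\text{for all }s\in\mathcal S.\tag{3}$$

The last condition is the real restriction. It requires a quadratic function of the state to agree with an affine one on $\mathcal S$.

**Lemma 1 (Fixed-degree simulation).** *Let $\mathcal S$ be admissible and let $s^0\in\mathcal S$. Put $N\triangleq3m+12$ and*
$$X(s)\triangleq\Bigl(\frac{\varepsilon u(s)}{N},\ \frac{\varepsilon^2|u(s)|^2}{2N^2}\Bigr)\in\mathbb R^{D+1}.$$
*For all sufficiently small $\varepsilon>0$ there is a data set of $4m+12$ points, one of which is $X(s^0)$, such that*
$$|B(X(s))|=N\quad\text{and}\quad\bar z\bigl(B(X(s))\bigr)=X(s^+)\qquad\text{for all }s\in\mathcal S.$$
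*No data point is at distance exactly one from any $X(s)$. Given $s^0$ and rational $a_j,b_j,c_j$, such a data set can be computed in polynomial time.*

Each bit is represented by two nearby data points, exactly one of which is a neighbor of the iterate. Flipping the bit exchanges them. For this to continue, the iterate must stay extremely close to a fixed sphere, and identity (3) makes the averaging step keep it there. The proof is in Appendix B.

### B. The counter: worst-case running time

**Theorem 1 (Worst-case running time).** *For $d\ge2$ and $n\ge24d$,*
$$\Bigl\lfloor\frac n{12d}\Bigr\rfloor^{d-1}\le T(n,d)\le2\Bigl(\frac{en}d\Bigr)^d .$$

The upper bound counts possible neighborhoods. The lower bound uses a counter with $d-1$ digits, each occupying one coordinate at its own scale. A digit repeatedly resets the digit below it and waits for that digit to finish counting.

The interaction of two adjacent digits adds a product term to $|u|^2$, which would normally violate (3). We arrange that whenever the first factor is nonzero, the second takes one known value. The product is then affine on all reachable states. Appendix C gives the details.

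Taking $d=\lfloor n/24\rfloor$, and noting that there are at most $2^n$ neighborhoods, we obtain the dimension-free rate.

**Corollary 1.** $\max_dT(n,d)=2^{\Theta(n)}$.

### C. Clocked circuits: hardness of the clustering

Theorem 1 concerns the iteration. It leaves open whether the clustering could be found, or approximated, by some faster method. The next result rules this out unless $\mathrm P=\mathrm{PSPACE}$.

**Theorem 2 (Hardness).** *Given rational data and two data points, deciding whether they belong to the same cluster is PSPACE-complete. This remains true under the promise that their final positions either coincide or are at distance at least $1/2$.*

The fastest digit of the counter serves as the clock of a layered circuit, which executes one step of a Turing machine per cycle. If the machine accepts, a large group of data points enters the neighborhood and carries the iterate away. Thus a long period of tiny steps can end in a move comparable to the bandwidth. Stopping at a numerical tolerance would return a different cluster.

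### D. When every window makes progress

The hard instances depend on precise cancellations. After a random perturbation, these are unlikely to persist for even three consecutive rounds.

**Theorem 3 (Smoothed running time).** *Let $z_i\sim\mathcal N(\mu_i,\sigma^2I_d)$ be independent, with arbitrary centers and $0<\sigma\le1$. Let $T$ be the largest running time over all starts. Then*
$$\mathbb E[T]=O(n^9/\sigma^2),$$
*with an absolute implied constant.*

Two consecutive short steps force the points that enter or leave the neighborhood into a degenerate position. We bound the probability that any such position exists. This verifies Definition 1 with $W=3$, simultaneously for all starts and all times. The proof is in Appendix D.

### E. Safe mean shift: a floor of single-point moves

A small change to the algorithm removes the exponential behavior on every input. Maintain a set $S$, initially a single index, together with its mean $x=\bar z(S)$. Call $i$ *misplaced* if $i\notin S$ and $|z_i-x|\le1$, or if $i\in S$ and $|z_i-x|\ge1$. While a misplaced index exists, perform one of two moves:

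- **Full move:** replace $S$ by $B(x)$, as in (1).
- **Single-point move:** toggle the membership of one misplaced index.

**Theorem 4 (Safety under a floor).** *Suppose that every $W$ consecutive rounds include at least $\rho W$ single-point moves. Then, in every dimension, the procedure stops within $W+n^2/\rho$ rounds at a strict local maximum of $F$.*

A single-point move changes the degree by one and leaves no room for cancellation. Together, Theorems 2 and 4 show that finding some exact mode is easy, while finding the mode selected by mean shift is PSPACE-hard.

## IV. Conclusion

Mean shift with the Epanechnikov kernel takes exponentially many rounds in the worst case, and its clustering is PSPACE-complete to decide. Both facts arise from rewiring the neighborhood at fixed degree. Random perturbation, or a floor of single-point moves, restores progress in every window and gives polynomial bounds in all dimensions.

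Two quantitative questions remain. In fixed dimension, our bounds $\Omega(n^{d-1})$ and $O(n^d)$ differ by a factor of $n$. We have also not optimized the exponents in the smoothed bound.

## Appendix A. Related work and positioning

The closest results are the finite-termination theorems of Comaniciu and Meer [3] and of Huang, Fu, and Sidiropoulos [5]. The latter also modify the algorithm so that it ends at a true local maximum. The ascent inequality and the counting upper bound in Theorem 1 are standard arguments. Our contribution to that theorem is the lower bound.

A first neighboring literature concerns blurring mean shift [2], [9], whose flat-kernel form is the Hegselmann–Krause model. It terminates in polynomial time in every dimension [10], [7], and a cubic lower bound on the line was obtained recently [11]. Corollary 1 shows that keeping the data fixed can make the worst case exponentially slower.

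A second literature concerns $k$-means, for which superpolynomial examples [12], [6], PSPACE-completeness [13], and polynomial smoothed complexity [14] are known. Those hard instances use many moving centers, whereas mean shift has one center and a fixed radius. Our smoothed analysis follows the general strategy of [14], a union bound over short sequences of reassignments. The single-point move is the analogue of the one analyzed in [15].

Finally, symmetric threshold networks can have exponential transients [16], and Orponen used a counter as a clock to simulate space-bounded computation in them [17]. We borrow that architecture. The new requirement is Definition 2: the weights must form a Gram matrix, and its quadratic form must be affine along the run. Our counter also uses only one dimension per digit, for any base.

## Appendix B. Technical lemmas

**Lemma 2 (Ascent).** *All neighborhoods along a run are nonempty, and*
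$$F(x_{t+1})-F(x_t)\ge|B(x_t)|\,|x_{t+1}-x_t|^2 .$$
*The running time $T$ is finite, and $B(x_0),\dots,B(x_{T-1})$ are distinct.*

*Proof.* Let $S=B(x_t)$. Since $x_{t+1}$ is the mean of $S$,
$$\sum_{i\in S}\bigl(1-|z_i-x_{t+1}|^2\bigr)=F(x_t)+|S|\,|x_{t+1}-x_t|^2 .$$
The right side is nonnegative, so some member of $S$ lies in $B(x_{t+1})$. The left side is at most $F(x_{t+1})$. Thus $F$ strictly increases until termination. A repeated neighborhood would give a repeated iterate, which is impossible. ∎

*Proof of Lemma 1.* Terms $O(\cdot)$ refer to $\varepsilon\to0$ with the threshold system fixed. Define
$$\theta_j\triangleq\frac12+\frac{b_j-c_j}{N|a_j|^2},\qquad\lambda_{j1}\triangleq\theta_j,\qquad\lambda_{j0}\triangleq\theta_j-1 .$$
Since $N\ge15$, admissibility gives $\lambda_{j1}>1/5$ and $\lambda_{j0}<-1/5$. For each bit $j$ and each $v\in\{0,1\}$, include the data point
$$P_{jv}\triangleq\Bigl(\varepsilon\lambda_{jv}a_j,\ \ 1+\varepsilon^2\Bigl[\frac{\lambda_{jv}b_j}N-\frac{\lambda_{jv}^2|a_j|^2}2\Bigr]\Bigr).$$
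Because $\lambda_{j1}-\lambda_{j0}=1$ and $\lambda_{j1}^2-\lambda_{j0}^2=2\theta_j-1$, we have
$$P_{j1}-P_{j0}=\bigl(\varepsilon a_j,\ \varepsilon^2c_j/N\bigr).\tag{4}$$

Add $2m+12$ *anchors*: the point $X(s^0)$, the point $Y\triangleq(0,3/4)$, and $2m+10$ copies of a point $A$. Choose $A$ so that the anchors sum to
$$\bigl(\varepsilon a_0,\ \varepsilon^2c_0/N\bigr)-\sum_jP_{j0}.\tag{5}$$
Then
$$A=\Bigl(0,\ -\frac{m+3/4}{2m+10}\Bigr)+O(\varepsilon).\tag{6}$$
Since $X(s)=O(\varepsilon)$, every anchor is at distance less than one from every $X(s)$ when $\varepsilon$ is small.

Fix $s\in\mathcal S$, and write $u=u(s)$ and $\lambda=\lambda_{jv}$. Expanding the squared distance gives
$$
\begin{aligned}
|X(s)-P_{jv}|^2-1
&=\varepsilon^2\Bigl[\Bigl|\frac uN-\lambda a_j\Bigr|^2+\frac{2\lambda b_j}N-\lambda^2|a_j|^2-\frac{|u|^2}{N^2}\Bigr]+O(\varepsilon^4)\\
&=-\frac{2\varepsilon^2\lambda}N\,(a_j\cdot u-b_j)+O(\varepsilon^4).
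\end{aligned}
$$
There are finitely many states and no ties. Hence, for small $\varepsilon$, this expression is negative when $v=s_j^+$ and positive otherwise.

The neighbors of $X(s)$ are therefore the anchors and the $m$ points $P_{j,s_j^+}$, which is $N$ points in total. By (4) and (5), their sum is
$$\Bigl(\varepsilon u(s^+),\ \frac{\varepsilon^2}N\Bigl[c_0+\sum_jc_js_j^+\Bigr]\Bigr).$$
Since $s^+\in\mathcal S$, identity (3) shows that this equals $NX(s^+)$.

For rational input of length $\ell$, every nonzero value of $|a_j\cdot u(s)-b_j|$ is at least $2^{-\mathrm{poly}(\ell)}$, and all implied constants above are at most $2^{\mathrm{poly}(\ell)}$. Thus $\varepsilon=2^{-\mathrm{poly}(\ell)}$ suffices. ∎

## Appendix C. Proofs of the worst-case results

### The counter

Fix $k\ge2$ and $L\ge1$, and put $K\triangleq3k-1$. All congruences below are modulo 3, so $K\equiv2$. The counter has digits $p_1,\dots,p_L\in\{0,\dots,K\}$, with the convention $p_{L+1}=1$. A state is *legal* if
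$$p_{i+1}\not\equiv1\ \Longrightarrow\ p_i=K\qquad(1\le i\le L).\tag{7}$$

The *active* digit is the least $i$ with $p_i<K$. In a legal state, all digits below it equal $K$, and all digits above it are congruent to 1. One round acts as follows:

> Increase the active digit $p_i$ by one. If its old value was congruent to 0 and $i>1$, also set $p_{i-1}$ to 0. If no digit is active, do nothing.

This rule preserves legality. For example, with $k=L=2$, the pair $(p_1,p_2)$ runs through
$$(5,0),\ (0,1),\dots,(5,1),\ (5,2),\ (5,3),\ (0,4),\dots,(5,4),\ (5,5).$$

Start from $p_L=0$ with all other digits equal to $K$. On its way from 0 to $K$, each digit other than the first resets the digit below it $k$ times, and each time waits for it to return to $K$. Hence $p_1$ makes $k^{L-1}$ passes from 0 to $K$, and the counter runs for at least $k^L$ rounds.

**Lemma 3 (The counter is admissible).** *The legal states form an admissible set for a threshold system with $KL$ bits in $\mathbb R^L$ whose successor map is the counter rule. The position $u$ changes in every round with an active digit.*

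*Proof.* Encode the digits by the bits $s_{ij}\triangleq\mathbf 1\{p_i\ge j\}$ for $1\le j\le K$. Every function of a single digit is affine in these bits:
$$f(p_i)=f(0)+\sum_js_{ij}\,\nabla f(j),\qquad\nabla f(j)\triangleq f(j)-f(j-1).\tag{8}$$

Let $\phi(p)$ equal $-K-1$, $0$, or $1$ according as $p\equiv0$, $1$, or $2$. Fix an integer $w\ge4(K+2)$, and define
$$y_i\triangleq p_i+\phi(p_{i+1}),\qquad u\triangleq\sum_{i=1}^Lw^iy_ie_i .$$
By (8), $u$ is affine in the bits, with coefficient vectors
$$a_{ij}=w^ie_i+w^{i-1}\nabla\phi(j)\,e_{i-1}.$$
Here and below, terms that refer to digit $i-1$ are absent when $i=1$. We have
$$w^{-2i}\,a_{ij}\cdot u=y_i+w^{-2}\nabla\phi(j)\,y_{i-1}.\tag{9}$$
On legal states, every $y_i$ lies in $[-1,K+1]$. Since $|\nabla\phi|\le K+2$, the last term of (9) has absolute value at most $1/16$. Choose the thresholds
$$w^{-2i}\,b_{ij}\triangleq\begin{cases}j-1+w^{-2}(K-\tfrac12)&\text{if }i\ge2\text{ and }j\equiv2,\\ j-\tfrac32&\text{otherwise.}\end{cases}$$

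We check the update of digit $i$ in three cases.

- **$p_{i+1}\equiv0$.** Then digit $i+1$ is active, $p_i=K$, and $y_i=-1$. All bits of digit $i$ become 0, which is the required reset.
- **$p_{i+1}\equiv2$.** Then $p_i=K$ and $y_i=K+1$. All bits remain 1.
- **$p_{i+1}\equiv1$.** Then $y_i=p_i$. Bits with $j\le p_i$ remain 1, and bits with $j\ge p_i+2$ remain 0. Suppose $p_i<K$ and consider $j=p_i+1$. If $i=1$ or $p_i\not\equiv1$, then digit $i$ is active by (7), and the bit becomes 1. Otherwise $\nabla\phi(j)=1$ and $y_{i-1}=p_{i-1}$. The bit then becomes 1 exactly when $p_{i-1}>K-\frac12$, that is, when digit $i$ is active.

All these comparisons are strict, so conditions 1 and 2 of Definition 2 hold.

For condition 3, legality gives the key identity
$$p_i\,\phi(p_{i+1})=K\phi(p_{i+1}).$$
With $\chi\triangleq K\phi+\phi^2/2$, it follows that $y_i^2/2=p_i^2/2+\chi(p_{i+1})$. Thus $|u|^2/2$ is a sum of functions of single digits. By (8), identity (3) holds with
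$$w^{-2i}c_{ij}=j-\tfrac12+\mathbf 1\{i\ge2\}\,w^{-2}\nabla\chi(j).$$
Since $|\nabla\chi|\le(K+1)^2/2$, we obtain $|b_{ij}-c_{ij}|\le2w^{2i}\le2|a_{ij}|^2$.

Finally, if digit $i$ is active, then $y_i$ increases by one, so $u$ changes. ∎

*Proof of Theorem 1.* Take $L=d-1$ and $k=\lfloor n/12d\rfloor\ge2$. Lemmas 1 and 3 give a run of at least $k^{d-1}$ rounds in $\mathbb R^d$ on $4KL+12\le12kd\le n$ points. Place any remaining points far away.

For the upper bound, the neighborhoods along a run are distinct by Lemma 2. Slightly enlarge the unit balls around the data and perturb them into general position, without changing which iterates each ball contains. The iterates $x_0,\dots,x_{T-1}$ then lie in distinct regions of an arrangement of $n$ spheres. Such an arrangement in $\mathbb R^d$ has at most $\binom{n-1}d+\sum_{i\le d}\binom ni$ regions [18], which is at most $2(en/d)^d$. ∎

### The clocked circuit

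*Proof of Theorem 2.* Every iterate is the mean of a subset of the data. Both runs can therefore be simulated in polynomial space. It remains to prove hardness.

*The circuit.* Fix a deterministic polynomial-space machine and an input. Its configurations have polynomial length $q\ge1$, and if it accepts, it does so within $2^q$ steps. Storing each bit together with its complement, we can compute the next configuration by a monotone circuit of polynomial size.

By inserting identity gates, arrange this circuit in cyclic layers $1,\dots,K$, where $K=3k-1\ge5$, as follows:

- Layer $K$, the *register*, holds a configuration.
- Layer 1 consists of one identity gate $\bar g$ reading each register gate $g$.
- For $r\ge2$, every gate in layer $r$ reads one or two gates of layer $r-1$.

Gate $g$ outputs 1 when the sum of its inputs exceeds $\vartheta_g\in\{\frac12,\frac32\}$. One pass through the layers performs one step of the machine. A register gate $g^\star$, initially 0, indicates acceptance. Let $G$ be the number of gates.

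*The clock.* Use the counter with this $K$, with $L=q+1$, and with $w=4(K+2)G$. Add a bit $s_g$ for each gate. The digit $p_1$ determines what happens to this bit:

- A gate of layer $r$ is *written* when $p_1=r-1$: it takes the value computed from its inputs.
- A register gate is *held* when $p_1\in\{K,0\}$: it keeps its value.
- In all other cases the gate is *cleared* to 0.

Let $\mathcal S$ consist of the states with legal digits in which:

(a) layer $r<K$ is zero unless $p_1=r$;

(b) the register is zero unless $p_1\in\{K,0,1\}$;

(c) if $p_1=1$, then $s_{\bar g}=s_g$ for every register gate $g$.

The digit $p_1$ increases in each round when it is below $K$, and from $K$ it moves to $K$ or 0. Hence the intended dynamics preserve $\mathcal S$.

Let $s^0\in\mathcal S$ consist of the initial counter state, the initial configuration in the register, and zeros in the other gates. The run from $s^0$ simulates $k^{L-1}\ge2^q$ machine steps. Thus $s_{g^\star}$ becomes 1 at some time if and only if the machine accepts.

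*Threshold realization.* Put $\kappa\triangleq1/(4G)$. Let $\psi_g(p_1)$ equal $\frac12-\kappa^2\vartheta_g$, $0$, or $-1$ according as $g$ is written, held, or cleared. Extend $u$ by one coordinate for each gate and one for each wire:
$$u_g\triangleq s_g+\psi_g(p_1),\qquad u_{gh}\triangleq\kappa(s_g+s_h).$$
By (8), $u$ remains affine in the bits. Writing $h\sim g$ when a wire joins the two gates, the coefficient vector of $s_g$ is $a_g=e_g+\kappa\sum_{h\sim g}e_{gh}$. Set $b_g\triangleq1/2$. Then
$$a_g\cdot u=s_g+\psi_g(p_1)+\kappa^2\sum_{h\sim g}(s_g+s_h).$$

The last term lies in $[0,1/8]$, so holding and clearing are performed correctly. When $g$ is written, (a), (b), and $K\ge5$ imply that its own layer and the next layer are zero. Therefore
$$a_g\cdot u-b_g=\kappa^2\Bigl(\sum_{h\text{ input of }g}s_h-\vartheta_g\Bigr),$$
which is nonzero and has the required sign.

Among the counter bits, only those of digit 1 acquire new components, namely $\nabla\psi_g(j)\,e_g$. These change $a_{1j}\cdot u$ by at most $3G\le w^2/16$. The original margins were at least $w^2/2$, so the counter is unaffected.

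*Admissibility.* Expand the squares of the new coordinates. The terms $s_g^2=s_g$ and $\psi_g(p_1)^2$ are affine. By (a)–(c), the remaining products are also affine on $\mathcal S$:

- $s_g\psi_g(p_1)$ equals $-s_{\bar g}$ for a register gate and $-s_g$ for any other gate.
- $s_gs_{\bar g}=s_{\bar g}$ on a wire from the register to layer 1.
- $s_gs_h=0$ on every other wire.

Thus (3) holds. Collecting terms gives $-\frac32\le c_g\le1$, so $|b_g-c_g|\le2\le2|a_g|^2$. Each $c_{1j}$ changes by at most $G/2$, so $|b_{1j}-c_{1j}|\le3w^2\le3|a_{1j}|^2$. Hence $\mathcal S$ is admissible.

*Reading the answer.* Apply Lemma 1, with $m=KL+G\ge10$ bits, and add $2N$ further copies of the point $P_{g^\star1}$. We ask whether the data points $X(s^0)$ and $Y$ belong to the same cluster.

Let $S^\star$ index all data points except the copies of $A$. Up to $O(\varepsilon)$, it consists of $2m+2N$ points at $(0,1)$, one point at $(0,3/4)$, and one at the origin. Its mean is
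$$x^\star=\Bigl(0,\ 1-\frac{5/4}{2m+2N+2}\Bigr)+O(\varepsilon).$$
By (6) and $m\ge10$, the last coordinate of $A$ is below $-0.35$. Consequently, for sufficiently small $\varepsilon$, the neighborhood equals $S^\star$ at $x^\star$, at $Y$, and at any point $(0,2/3)+O(\varepsilon)$. This only requires $\varepsilon\le2^{-\mathrm{poly}}$. In particular, the run from $Y$ ends at $x^\star$.

If the machine does not accept, the added copies never become neighbors along the run from $X(s^0)$. That run ends within $O(\varepsilon)$ of the origin, at distance more than $1/2$ from $x^\star$.

If the machine accepts, consider the first state with $s^+_{g^\star}=1$. The next iterate is
$$\frac{NX(s^+)+2NP_{g^\star1}}{3N}=(0,2/3)+O(\varepsilon),$$
and the one after it is $x^\star$. The two points thus share a cluster exactly when the machine accepts. ∎

## Appendix D. Proofs of the polynomial guarantees

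We use one external fact. The Gaussian surface area of every Euclidean ball, in every dimension, is at most an absolute constant $C_0$ [19]. Integrating over the radius, for $V\sim\mathcal N(\mu,\tau^2I_d)$ and any interval $I$,
$$\Pr(|V|\in I)\le C_0\,\mathrm{length}(I)/\tau.\tag{10}$$

Fix $\eta\in(0,1)$. Call a nonzero vector $\xi\in\{-1,0,1\}^n$ *degenerate* if some $x\in\mathbb R^d$ satisfies
$$\bigl||z_i-x|-1\bigr|\le\eta\ \text{ whenever }\xi_i\ne0,\qquad\Bigl|\sum_i\xi_i(z_i-x)\Bigr|\le n\eta.\tag{11}$$
Call $\xi$ *exceptional* if it has exactly two nonzero entries and they are equal. Put $\delta\triangleq C_1n^{3/2}\eta/\sigma$, where $C_1$ is a sufficiently large absolute constant.

**Lemma 4 (Cancellations are unlikely).** *In the setting of Theorem 3, let $d\ge2$ and $\delta\le1$. If $\xi$ has $k$ nonzero entries and is not exceptional, then*
$$\Pr(\xi\text{ is degenerate})\le\delta^{\max\{2,k/2\}}.$$

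*Proof.* Since $\delta\le1$ and $\sigma\le1$, we have $(n+1)\eta<1$. So (11) is impossible for $k=1$. Let $J$ be the support of $\xi$, and let $b\triangleq\sum_i\xi_i$.

*Case $b\ne0$.* Here $k\ge3$. The point $\hat x\triangleq b^{-1}\sum_i\xi_iz_i$ lies within $n\eta$ of any $x$ satisfying (11). Degeneracy therefore implies $\bigl||z_i-\hat x|-1\bigr|\le2n\eta$ for all $i\in J$.

Fix $i_0\in J$. For coefficients $\alpha$ indexed by $J\setminus\{i_0\}$, write
$$\sum_i\alpha_i(z_i-\hat x)=\sum_{i\in J}\beta_iz_i .$$
Then $\alpha_i=\beta_i-\xi_i\xi_{i_0}\beta_{i_0}$, which gives $|\alpha|\le\sqrt k\,|\beta|$. Hence the $k-1$ vectors $z_i-\hat x$ with $i\ne i_0$ are jointly Gaussian with covariance at least $(\sigma^2/k)I$.

We may thus represent them as independent $\mathcal N(0,(\sigma^2/k)I_d)$ vectors plus an independent joint shift. Conditioning on the shift and applying (10) bounds the probability by $\delta^{k-1}$. This suffices, since $k-1\ge\max\{2,k/2\}$.

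*Case $b=0$ and $k\le2d$.* Now (11) gives $|\sum_i\xi_iz_i|\le n\eta$. The $d$ coordinates of this sum are independent Gaussians of variance $k\sigma^2$. The probability is at most $\delta^d$, and $d\ge\max\{2,k/2\}$.

*Case $b=0$ and $k>2d$.* Since $k$ is even, $k\ge2d+2$. Let $\Omega$ be the compact set of points satisfying the first condition in (11). It is defined by $2k$ spheres, of radii $1\pm\eta$.

Suppose $\Omega\ne\emptyset$. Choose $x\in\Omega$ lying on an inclusion-maximal family of these spheres. The family is nonempty, because $\Omega$ has a boundary point. Its intersection $\Sigma$ is the intersection of one sphere with an affine subspace. So $\Sigma$ is cut out by at most $d+1$ of the spheres, and it is a point, a pair of points, or a connected sphere.

The component of $\Sigma$ containing $x$ lies in $\Omega$. Otherwise a path within that component would leave $\Omega$ at a point on a further sphere, contradicting maximality. Hence $\Omega$ contains the lexicographically smallest or largest point of $\Sigma$.

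This gives at most $2(2k)^{d+1}$ candidate points, each determined by at most $d+1$ data points. For a fixed candidate, the other data points are independent of it. By (10) and $k-d-1\ge d+1$,
$$\Pr(\Omega\ne\emptyset)\le2(2k)^{d+1}\Bigl(\frac{2C_0\eta}\sigma\Bigr)^{k-d-1}\le\delta^{k-d-1}.$$
Finally, $k-d-1\ge k/2\ge2$. ∎

**Lemma 5 (Uniform progress in windows of three rounds).** *In the setting of Theorem 3 with $d\ge2$, for every $\eta>0$, the probability that some run has three consecutive nonzero steps of length at most $\eta$ is $O(n^7\eta^2/\sigma^2)$.*

*Proof.* The claimed bound is $O(n^4\delta^2)$, so we may assume $\delta\le1/(16n^2)$.

Write $S_t=B(x_t)$ and $\xi^t\triangleq\mathbf 1_{S_{t+1}}-\mathbf 1_{S_t}$. Since $x_{t+1}$ is the mean of $S_t$,
$$\sum_i\xi_i^t(z_i-x_{t+1})=|S_{t+1}|\,(x_{t+2}-x_{t+1}).$$
If the steps from $x_t$ and $x_{t+1}$ are both nonzero and of length at most $\eta$, then $\xi^t$ is nonzero and satisfies (11) with $x=x_{t+1}$. Three such steps therefore make both $\xi^t$ and $\xi^{t+1}$ degenerate.

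By Lemma 4, the probability that any non-exceptional vector is degenerate is at most
$$\sum_{k\ge2}(2n)^k\delta^{\max\{2,k/2\}}=O(n^4\delta^2).$$

Suppose instead that $\xi^t$ and $\xi^{t+1}$ are both exceptional. Their supports differ. Otherwise $S_{t+2}=S_t$ and $x_{t+3}=x_{t+1}$, contrary to strict ascent.

For an exceptional vector with support $\{i,j\}$, condition (11) implies $\bigl||z_i-z_j|-2\bigr|\le4n\eta$. By (10), this has probability at most $\delta$, even conditionally on all data points except one member of the pair. Of two distinct pairs, the second has a member outside the first. So both satisfy the condition with probability at most $\delta^2$. A union bound over at most $n^4$ choices completes the proof. ∎

*Proof of Theorem 3.* For $d=1$ there are only $O(n)$ possible neighborhoods, so assume $d\ge2$.

Outside the event of Lemma 5, the values of $F$ along every run make $(3,\frac13,\eta^2)$-progress, by Lemma 2. Then (2) gives $T\le3+3n/\eta^2$. Substituting $y=3n/\eta^2$, we obtain, for an absolute constant $C$,
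$$\Pr(T>3+y)\le\frac{Cn^8}{\sigma^2y}.$$
Lemma 2 also gives $T\le2^n$. Therefore
$$\mathbb E[T]\le4+\int_1^{2^n}\frac{Cn^8}{\sigma^2y}\,dy=O(n^9/\sigma^2).\qquad∎$$

*Proof of Theorem 4.* Define
$$H(S)\triangleq\sum_{i\in S}\bigl(1-|z_i-\bar z(S)|^2\bigr)\le n .$$
Initially $H=1$. With $x=\bar z(S)$, we have $H(S)\le F(x)$. So $B(x)$ is nonempty as long as $H(S)\ge1$. The identity in the proof of Lemma 2 gives $F(x)\le H(B(x))$. Hence a full move does not decrease $H$.

Consider a single-point move on index $i$, and put $r=|z_i-x|$ and $\ell=|S|$. If $i$ is added, then $r\le1$ and $H$ increases by
$$1-\frac{\ell}{\ell+1}r^2\ge\frac1{\ell+1}\ge\frac1n .$$
If $i$ is removed, then $r\ge1$, so $\ell\ge2$, and $H$ increases by
$$\frac{\ell}{\ell-1}r^2-1\ge\frac1{\ell-1}\ge\frac1n .$$
Thus the values of $H$ make $(W,\rho,1/n)$-progress, and (2) bounds the number of rounds by $W+n^2/\rho$.

At termination, every point of $S$ is at distance less than one from $x$, and every other data point is at distance greater than one. For all $x'$ near $x$, we therefore have $F(x')=F(x)-|S|\,|x'-x|^2$. Hence $x$ is a strict local maximum. ∎
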